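# The minimax gain from smoothing the residual-based empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained, beyond first order efficiency, when the error distribution function is estimated in homoscedastic nonparametric regression with a univariate random design. The regression function ranges over a Hölder ball of order $\beta\le2$. The error density has bounded fourth moment and ranges over a first order Sobolev ball with a smooth, compactly supported center. The criterion is $n$ times the mean integrated squared error, minus the integrated efficient variance. For $1<\beta\le2$ its minimax value is an explicit negative multiple of $n^{-1/3}$ plus a positive term of exact order $n^{1/3-2\beta/(2\beta+1)}$, which is caused by the unknown regression function. A smoothed empirical distribution function of residuals attains this. For $\beta=1$ the explicit constant is out of reach, and for $\beta<1$ the minimax value is eventually positive.

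AMS Classification: 62G05, 62G08, 62C20

Keywords and Phrases: deficiency, error distribution, nonparametric regression, second order efficiency, van Trees inequality

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an independent sample with

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $m$ is unknown and the centered errors, independent of the covariates, have distribution function $F$ and density $f$. Residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$ and a kernel $\ell_n$ give two estimators of $F$,

$$\hat F_n(y)=\frac1n\sum_{i=1}^nI\{\hat\varepsilon_i\le y\},\qquad \overline F_n=\hat F_n*\ell_n.\tag{1.2}$$

Akritas and Van Keilegom (2001) obtained a Gaussian limit for the first. Müller, Schick and Wefelmeyer (2004, 2007) showed that suitable versions of both are efficient, with the same limit process $G$. Neumeyer (2006) proved that the classical residual bootstrap is consistent for $\overline F_n$. Later, Neumeyer and Van Keilegom (2019) showed that this bootstrap also works without smoothing.

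Neumeyer (2006) mentions a further reason to smooth. For directly observed samples, smoothing reduces the risk at second order [Azzalini (1981), Reiss (1981), Falk (1983)]. We ask how much of this advantage any estimator can retain when only the regression data are available.

For direct observations the exact second order minimax term was found by Golubev and Levit (1996), building on Pinsker (1980). Efromovich (2005) showed that the error *density* can be estimated from residuals as well as from the errors, to first order. Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) computed the second order cost of a nuisance function for a finite-dimensional parameter. For $F$ in model (1.1) we know of no published lower bound beyond first order.

Here a gain from smoothing competes with a cost of the nuisance function, and the two interact. Let $m$ range over a Hölder ball of order two and $f$ over the Sobolev ball of squared radius $L$ specified in section 2. We prove that

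$$\inf_{\check F}\sup_{m,f}\Big\{nE\!\int(\check F-F)^2dy-\int\operatorname{Var}G(y)\,dy\Big\}=-\frac2\pi\Big(\frac2{3\pi Ln}\Big)^{1/3}+\Delta_n,\qquad \Delta_n\asymp n^{-7/15},$$

with $\Delta_n>0$. If $m$ is an unknown constant, the same formula holds with $\Delta_n=o(n^{-7/15})$. For Hölder order $\beta<1$ the cost exceeds the whole gain.

The filter and the Gaussian prior that produce the $n^{-1/3}$ term follow Pinsker and Golubev and Levit. The main new step is a bound, frequency by frequency, on the Fisher information about $f$ that is lost by not knowing $m$. For this loss to be visible, the Pinsker-type calculation has to be carried out with a polynomially small remainder.

Section 2 contains the assumptions and the upper bound, and section 3 the lower bound. Section 4 gives an example in which the Nadaraya–Watson version of $\overline F_n$ has positive excess risk for all bandwidths admitted by Neumeyer (2006). All proofs are in the appendix.

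## 2 Assumptions and first results

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

**A2.1** The covariates have a fixed density $f_X$ on $[0,1]$ that is bounded and bounded away from zero.

**A2.2** For fixed $0<\beta\le2$ and $M>0$, the function $m$ lies in the ball $\mathcal M_\beta$ of radius $M$ in the Hölder space of order $\beta$ on $[0,1]$. Orders one and two mean that $m$, respectively $m'$, is Lipschitz. The constant functions in this ball form the set $\mathcal M_{\rm const}$.

**A2.3** Fix a centered density $f_0=\rho_0^2$, where $\rho_0\ge0$ is infinitely differentiable and vanishes outside a compact interval $J$. Fix $L>0$ and $L_4>\int y^4f_0$. The error density belongs to the set $\mathcal F$ of absolutely continuous densities with
$$\int yf=0,\qquad\int y^4f\le L_4,\qquad\|f'-f_0'\|^2\le L.$$

Members of $\mathcal F$ need not have compact support. Every centered density with a fourth moment and a square integrable derivative lies in $\mathcal F$ for large $L$ and $L_4$.

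The efficient influence function for $F(y)$ is $I\{\varepsilon\le y\}-F(y)+f(y)\varepsilon$. We therefore put

$$V(f)=\int\operatorname{Var}\big(I\{\varepsilon\le y\}+f(y)\varepsilon\big)\,dy=\int\operatorname{Var}G(y)\,dy,$$

and define the *excess risk* of an estimator $\check F$ and its minimax value by

$$R_n(\check F;m,f)=nE\|\check F-F\|^2-V(f),\qquad\mathcal E_n(\mathcal M)=\inf_{\check F}\sup_{m\in\mathcal M,\,f\in\mathcal F}R_n(\check F;m,f).$$

The infimum is over all measurable estimators. Throughout,

$$b=\Big(\frac2{3\pi Ln}\Big)^{1/3},\qquad\delta=n^{-\beta/(2\beta+1)},\qquad N=\lceil n^{1/(2\beta+1)}\rceil.$$

Positive constants $c,C$ may depend on the quantities fixed in A2.1–3. All inequalities are asserted for sufficiently large $n$.

To construct the estimator, cut $[0,1]$ into $N$ cells of equal length and let $\hat m$ be the least squares line in each cell. In (1.2) take the kernel $\ell_n$ with Fourier transform

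$$w_n(t)=\min\{1,(1+b-b^2t^2)_+\}.\tag{2.1}$$

Neither $f_0$ nor $f_X$ is used. The kernel takes negative values. If a proper distribution function is wanted, $L^2$ projection supplies one without increasing the loss.

**Theorem 2.1** *Assume A2.1–3 with $1\le\beta\le2$. For these residuals and this kernel, uniformly in $m\in\mathcal M_\beta$ and $f\in\mathcal F$,*

$$R_n(\overline F_n;m,f)\le-\frac{2b}\pi+Cn^{1/3}\delta^2,\qquad R_n(\hat F_n;m,f)\ge-C\delta.$$

*If a single cell is used, then $R_n(\overline F_n;m,f)\le-2b/\pi+Cn^{-1/2}$ uniformly over $\mathcal M_{\rm const}\times\mathcal F$.*

For $\beta>1$ we have $\delta=o(b)$. The gain of order $n^{-1/3}$ is then due to smoothing, since $\hat F_n$ does not achieve it.

## 3 The lower bound

Our main result shows that neither term in the bound for $\overline F_n$ can be improved, apart from the value of $C$.

**Theorem 3.1** *Under A2.1–3, for every $0<\beta\le2$,*

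$$\mathcal E_n(\mathcal M_\beta)\ge-\frac{2b}\pi+c\min\{n^{1/3}\delta^2,\delta\},\qquad\mathcal E_n(\mathcal M_{\rm const})\ge-\frac{2b}\pi-Cn^{-10/21}.$$

The minimum is at least $n^{-7/15}$, and $7/15<10/21$. Combining the two theorems gives the following.

**Corollary 3.2** *Assume A2.1–3.*

*(i) $\mathcal E_n(\mathcal M_{\rm const})=-2b/\pi+O(n^{-10/21})$.*

*(ii) For $1\le\beta\le2$, both $\mathcal E_n(\mathcal M_\beta)+2b/\pi$ and $\mathcal E_n(\mathcal M_\beta)-\mathcal E_n(\mathcal M_{\rm const})$ lie between two positive multiples of $n^{1/3-2\beta/(2\beta+1)}$.*

*(iii) For $0<\beta<1$, $\mathcal E_n(\mathcal M_\beta)\ge cn^{-\beta/(2\beta+1)}$, so that $n^{1/3}\mathcal E_n(\mathcal M_\beta)\to+\infty$.*

*In particular, $\mathcal E_n(\mathcal M_\beta)\sim-2b/\pi$ if and only if $\beta>1$.*

We do not claim that the order in (iii) is sharp.

**Remark 3.3** A small change $x$ in the excess risk corresponds to about $nx/V(f)$ observations. In these units smoothing saves order $n^{2/3}$ observations. By (ii), not knowing $m$ costs order

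$$n^{1/3}\cdot n^{1/(2\beta+1)}$$

observations. This is the *product* of the effective numbers of parameters in $f$ and in $m$. For $\beta=2$, a regression function with $n^{1/5}$ effective parameters costs $n^{8/15}$ observations.

**Remark 3.4** Theorem 3.1 remains valid under the further restrictions on $m$ and $f$ imposed by Neumeyer (2006). Its proof uses only infinitely differentiable $m$, and compactly supported $f\in C^2$ that satisfy the inequalities in A2.3 strictly. To make $f$ positive, mix it with a standard normal density of weight $s$. For fixed $n$, the new sampling distribution dominates $(1-s)^n$ times the old one. As $s\to0$, the distribution function converges in $L^2$ and $V$ converges. By Fatou's lemma the lower bound persists.

## 4 Application to Nadaraya–Watson residuals

Neumeyer (2006) uses the Nadaraya–Watson estimator with a twice continuously differentiable symmetric density $K$ on $[-1,1]$ as kernel. Its bandwidth $h$ satisfies

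$$nh^4\to0,\qquad nh^{3+\alpha}\to\infty\quad\text{for some }\alpha>0.\tag{4.1}$$

The smoothing kernel is $\ell(\cdot/a)/a$, where $\ell$ is a symmetric density on $[-1,1]$. Denote the resulting estimator by $\overline F_n^{\rm NW}$.

**Proposition 4.1** *Assume A2.1 and standard normal errors. Let $m$ and $f_X$ be twice continuously differentiable, let $m$ vanish near $0$ and $1$, and suppose $\int m'f_X'\ne0$. For every $h$ satisfying (4.1) and every $a\to0$, there is $c>0$ such that eventually*

$$R_n(\overline F_n^{\rm NW};m,f)\ge c\,nh^4.$$

*In particular, $n^{1/3}R_n(\overline F_n^{\rm NW};m,f)\to+\infty$.*

The cause is the average bias of $\hat m$, which shifts the residuals by order $h^2$. The residuals of section 2 sum to zero in each cell and have no such shift.

## A Proofs

### A.1 Preliminaries

A quantity is called *negligible* if it is $O(n^{-j})$ for every $j$. Write $\widetilde u(t)=\int e^{ity}u(y)\,dy$, $\phi=\widetilde f$, $\phi_0=\widetilde{f_0}$ and $\sigma^2=\operatorname{Var}\varepsilon$.

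To an estimator $\check F$ of finite risk associate $\check\phi(t)=1-it\,\widetilde u(t)$, where $u=\check F-I_{[0,\infty)}$. For $\hat F_n$ this is the empirical characteristic function $\hat\phi$ of the residuals. Plancherel's theorem gives

$$\|\check F-F\|^2=\frac1{2\pi}\int\frac{|\check\phi-\phi|^2}{t^2}\,dt,\qquad V(f)=\frac1{2\pi}\int\frac{v(t)}{t^2}\,dt,\tag{A.1}$$

where

$$v(t)=\operatorname{Var}(e^{it\varepsilon}-it\phi(t)\varepsilon)=1-|\phi|^2+\gamma(t),\qquad\gamma(t)=\sigma^2t^2|\phi|^2+2t\operatorname{Re}(\bar\phi\phi').$$

The densities in $\mathcal F$ are uniformly bounded, because $\|f\|_\infty^2\le2\|f\|\|f'\|$ and $\|f\|^2\le\|f\|_\infty$. Hence, uniformly on $\mathcal F$,

$$\int\big((1+t^2)|\phi|^2+|\phi'|^2+|v-1|\big)dt\le C.\tag{A.2}$$

For $w(t)=(1-b^2t^2)_+$, direct integration gives

$$\frac1{2\pi}\int\frac{1-w}{t^2}=\frac{2b}\pi,\qquad\frac1{2\pi}\int\frac{1-w^2}{t^2}=\frac{8b}{3\pi},\qquad\frac1{2\pi nb^2}\int w=L,\qquad nb^4L=\frac{2b}{3\pi}.\tag{A.3}$$

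We use the van Trees inequality [Gill and Levit (1995)]. Let a real parameter $\theta$ have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. In a regular model with information $\mathcal I(\theta)$, every estimator of a smooth function $\psi$ satisfies
$$E(\check\psi-\psi)^2\ge\frac{(E\psi')^2}{E\mathcal I+\mathcal I_0}.$$
Since $x^2/y\ge2x-y$ for $y>0$, it follows that

$$nE(\check\psi-\psi)^2\ge2E\psi'-n^{-1}E\mathcal I-n^{-1}\mathcal I_0.\tag{A.4}$$

In our application the likelihood is a polynomial in $\theta$ with fixed support and bounded score, so regularity is immediate.

### A.2 Proof of Theorem 3.1

Put
$$\eta=n^{-1/7},\qquad\lambda=n^{-49/100},\qquad T=\min\{n^{1/1000},\delta^{-1/2}\}.$$

**The prior on the error density.** Let $\chi=\rho_0/(f_0+\lambda)^{1/2}$ and $\rho=\chi\rho_0$. Then

$$0\le\chi\le1,\qquad(1-\chi)f_0\le\lambda,\qquad\rho\le\lambda^{-1/2}f_0,\qquad|\rho'|\le2\chi|\rho_0'|.\tag{A.5}$$

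Define

$$q(\omega)=\begin{cases}(1+\eta)\,b^2\omega^2/w(\omega)+n^{-1/2}(1+|\omega|),&|\omega|\le(1-\eta)/b,\\(1+|\omega|)^8,&\text{otherwise.}\end{cases}$$

Note that $q(\omega)\le Cn^{-1/2}(1+|\omega|)^{10}$ for all $\omega$.

Let $Z$ be the centered stationary Gaussian process with covariance function $(2\pi n)^{-1}\int e^{i\omega y}q(\omega)^{-1}d\omega$. It has twice continuously differentiable paths. A smooth compactly supported function $u$ has squared Cameron–Martin norm $nQ(u)$, where

$$Q(u)=\frac1{2\pi}\int|\widetilde u|^2q.$$

We truncate this law by means of four seminorms $\nu_j$ and thresholds $z_j$:

$$\begin{aligned}\nu_1(Z)&=\sup_J|Z|,&z_1&=n^{-1/4}\log^2n,\\\nu_2(Z)&=\sup_J|Z'|,&z_2&=\log n,\\\nu_3(Z)&=\|Z'I_J\|,&z_3&=(L|J|)^{1/2}+1,\\\nu_4(Z)&=\|\rho Z'\|,&z_4&=L^{1/2}(1-\eta/3).\end{aligned}$$

Let $\Upsilon(Z)=\prod_j\kappa(\nu_j(Z)/z_j)$, where $\kappa$ equals one on $[0,1]$, vanishes on $[1+\eta/6,\infty)$ and is linear in between. The prior $\Pi$ has density proportional to $\Upsilon^2$ with respect to the Gaussian law. It is invariant under $Z\mapsto-Z$. Set

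$$g=f_0+\rho Z-f_0\int\rho Z,\qquad\mu=\int yg=\int y\rho Z,\qquad f=g(\cdot+\mu).$$

Write $g=f_0(1+r)$, so that $r$ is linear in $Z$. By (A.5), uniformly on $\{\Upsilon>0\}$,

$$\sup|r|=o(1),\qquad\int r^2f_0\le Cz_1^2\le\lambda,\qquad|\mu|\le Cz_1.\tag{A.6}$$

Moreover $\|f'-f_0'\|\le\nu_4(Z)+Cz_1<L^{1/2}$, and the fourth moment of $f$ tends to that of $f_0$. Thus $f\in\mathcal F$.

**The prior on the regression function.** Let $0\le\varphi\le1$ be a nonzero smooth function supported in $(0,1)$. Let $\xi_1,\dots,\xi_N$ be independent fair $\{0,1\}$ variables, independent of $Z$. Put

$$m_\xi(x)=c_*N^{-\beta}\sum_{l=1}^N\xi_l\,\varphi(Nx-l+1),\qquad m=m_\xi+\mu.$$

For a small constant $c_*>0$ we have $m\in\mathcal M_\beta$. For the statement on $\mathcal M_{\rm const}$ take $c_*=0$. In both cases, given $(Z,\xi)$, the variables $Y_i-m_\xi(X_i)$ have density $g$.

By (A.1), the maximal excess risk of $\check F$ is at least

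$$\frac1{2\pi}\int\frac{e(t)}{t^2}\,dt,\qquad e(t)=nE|\check\phi(t)-\phi(t)|^2-Ev(t),\tag{A.7}$$

where expectations now include the prior.

**The information inequality.** We integrate $\xi$ out and regard $Z$ as the parameter. Moving $Z$ in a direction $u$ moves $g$ in the direction
$$\dot g=\rho u-f_0\int\rho u.$$
Let $s=\dot g/g$, with $s=0$ where $g=0$. If $\xi$ were observed, the score would be $S=\sum_is(Y_i-m_\xi(X_i))$. The actual score is $E[S\mid\text{data},Z]$. The Fisher information is therefore

$$n\int\frac{|\dot g|^2}g-\mathcal L(u),\qquad\mathcal L(u)=E\big[\operatorname{Var}(S\mid\text{data},Z)\mid Z\big]\ge0.$$

This is the missing information identity; see Louis (1982).

For real $u$, the Gaussian process decomposes as $Z=Z^\perp+\theta u$, with $\theta\sim N(0,1/(nQ(u)))$ independent of $Z^\perp$. Apply (A.4) under $\Pi$ conditionally on $Z^\perp$, and average. Proposition A.1 below bounds the averaged prior information by $(n+1)Q(u)$.

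For complex $u$ and a complex target $\psi(Z)$, use direction $\operatorname{Re}u$ for $\operatorname{Re}\psi$ and direction $\operatorname{Im}u$ for $\operatorname{Im}\psi$, and add. If the derivative of $\psi$ in real directions is $\int A\dot g$, the result is

$$nE|\check\psi-\psi|^2\ge E\Big[2\operatorname{Re}\int\bar A\dot g-\int\frac{|\dot g|^2}g+\frac{\mathcal L(u)}n\Big]-\Big(1+\frac1n\Big)Q(u).\tag{A.8}$$

Because of the conditioning, $\check\psi$ may also depend on any functional of $Z$ that is constant in both directions. We now choose $u$ separately for each $t$.

**(a) Frequencies $0<|t|\le T$.** For $\psi=\phi(t)$ we can take

$$A(y)=e^{it(y-\mu)}-\phi(t)\big(1+it(y-\mu)\big),\qquad\int|A|^2g=v(t).$$

Let $A_0(y)=e^{ity}-\phi_0(t)(1+ity)$ and $u=A_0\rho_0$. Completing the square in (A.8) gives

$$e(t)\ge-E\int\frac{|\dot g-Ag|^2}g-2Q(u).$$

Since $\int A_0f_0=0$,

$$\dot g-Ag=-(1-\chi)A_0f_0+f_0\int(1-\chi)A_0f_0-A_0rf_0+(A_0-A)g.$$

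By (A.6), $|\phi(t)-\phi_0(t)|\le C|t|z_1$. On $J$ we therefore have $|A_0|\le C|t|$ and $|A-A_0|\le C|t|Tz_1$. With (A.5) and (A.6) this yields $\int|\dot g-Ag|^2/g\le Ct^2T^2\lambda$.

The derivatives of $u$ up to order five are $O(|t|T^4)$, so $Q(u)\le Cn^{-1/2}t^2T^8$. Consequently

$$\int_{|t|\le T}\frac{e(t)}{t^2}\,dt\ge-C\lambda T^9\ge-Cn^{-10/21}.\tag{A.9}$$

**(b) Frequencies $T<|t|\le(1-2\eta)/b$.** Here $t\mu$ need not be small, so we use a direction that keeps $\mu$ fixed. Write $w=w(t)$ and take

$$u(y)=w\,(e^{ity}-c_0-c_1y)\rho_0(y),\tag{A.10}$$

with $c_0,c_1\in\mathbb C$ determined by $\int\rho u=\int y\rho u=0$.

The Gram matrix of $1,y$ under the weight $\chi f_0$ has an invertible limit. Also $\int e^{ity}y^j\chi f_0=O(\lambda)$ for $j=0,1$, by (A.5) and the rapid decay of $\phi_0$ and $\phi_0'$. Thus $c_0,c_1=O(\lambda)$.

As $\mu$ is constant along $\operatorname{Re}u$ and $\operatorname{Im}u$, (A.8) applies to $\check\psi=e^{it\mu}\check\phi(t)$ and $\psi=e^{it\mu}\phi(t)=\widetilde g(t)$, with $A(y)=e^{ity}$. We have $\dot g=w(e^{ity}-c_0-c_1y)\chi f_0$, and so

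$$\operatorname{Re}\int\bar A\dot g=w+O(\lambda).$$

The symmetry of $\Pi$ gives $E(1+r)^{-1}=E(1-r^2)^{-1}\le1+2Er^2$. By (A.6),

$$E\int\frac{|\dot g|^2}g\le w^2+C\lambda.$$

Next, $Q(e^{it\cdot}\rho_0)$ is the mean of $q(t+\omega)$ under the probability density $|\widetilde{\rho_0}(\omega)|^2/(2\pi)$. This density is symmetric and has all moments, so the range $|\omega|>T$ contributes negligibly. For $|\omega|\le T$ we have $|t+\omega|\le(1-\eta)/b$ and $w(t+\omega)\ge(1-\eta)w(t)$, because $w(t)\ge2\eta$ and $bT=o(\eta^2)$. Hence

$$Q(e^{it\cdot}\rho_0)\le(1+3\eta)\frac{b^2(t^2+C)}w+Cn^{-1/2}|t|.$$

Now use $b^2t^2=1-w$, the bound $Q((c_0+c_1y)\rho_0)\le C\lambda^2$, and the triangle inequality for $Q^{1/2}$. They give

$$Q(u)\le w(1-w)+C\big(\eta b^2t^2+n^{-1/2}|t|+\lambda\big).$$

Since $2w-w^2-w(1-w)=w$, inequality (A.8) becomes

$$nE|\check\phi(t)-\phi(t)|^2\ge w(t)+\frac{E\mathcal L(u)}n-C\big(\eta b^2t^2+n^{-1/2}|t|+\lambda\big).\tag{A.11}$$

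**(c) Frequencies $|t|>(1-2\eta)/b$.** Here we use only $nE|\check\phi(t)-\phi(t)|^2\ge0\ge w(t)-4\eta$.

**Conclusion.** On $|t|>T$ we may replace $v$ by one. Indeed $\phi=e^{-it\mu}\widetilde g$, the function $g-f_0$ is supported in $J$, and $\|g-f_0\|^2\le C\lambda$. With the rapid decay of $\phi_0$ and $\phi_0'$ this gives

$$\int_{|t|>T}\frac{|v-1|}{t^2}\le C\int_{|t|>T}\big(|\phi|^2+|\phi'|^2\big)\le C\lambda.$$

Insert (A.9), (A.11) and (c) into (A.7). The error terms from (b) and (c) integrate to $O(\eta b+n^{-1/2}\log n+\lambda)=O(n^{-10/21})$. By (A.3), the maximal excess risk is at least

$$-\frac{2b}\pi-Cn^{-10/21}+\frac1{2\pi n}\int_{T<|t|\le t_1}\frac{E\mathcal L(u)}{t^2}\,dt,\qquad t_1=\min\Big\{\frac1{2b},\frac1\delta\Big\}.$$

Dropping the last term proves the claim for $\mathcal M_{\rm const}$.

For $\mathcal M_\beta$, Proposition A.2 and $T=o(t_1)$ bound the last term from below by $cNt_1/n\ge c\min\{n^{1/3}\delta^2,\delta\}$. This dominates $n^{-10/21}$ and completes the proof. □

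### A.3 Auxiliary results

**Proposition A.1** *Under the Gaussian law, $P(\Upsilon<1)$ is negligible. For every real, smooth, nonzero $u$ supported in $J$, the averaged Fisher information of $\Pi$ in direction $u$ is at most $(n+1)Q(u)$.*

**Proof.** The definition of $q$ and (A.3) give

$$\operatorname{Var}Z(y)\le Cn^{-1/2}\log n,\qquad\operatorname{Var}Z'(y)\le\frac L{1+\eta}+O(n^{-2}),\qquad\operatorname{Var}Z''(y)\le Cb^{-2}.$$

Dudley's entropy bound yields $E\nu_1\le Cn^{-1/4}\log n$ and $E\nu_2\le C(\log n)^{1/2}$. Since $\|\rho\|\le1$, we also have $E\nu_3\le(L|J|)^{1/2}$ and $E\nu_4\le L^{1/2}(1-2\eta/5)$.

For every compactly supported $k\in L^2$,
$$\operatorname{Var}\int kZ'\le\|k\|^2\sup_\omega\frac{\omega^2}{nq(\omega)}\le Cb\|k\|^2.$$
Thus $\nu_3$ and $\nu_4$ are suprema of Gaussian variables of variance $O(b)$. As $\eta^2/b\asymp n^{1/21}$, Gaussian concentration makes all four probabilities $P(\nu_j>z_j)$ negligible.

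With expectations under the Gaussian law, the averaged information equals

$$E\big(2\partial_u\Upsilon-nQ(u)\theta\Upsilon\big)^2\big/E\Upsilon^2.$$

The Cauchy–Schwarz inequality in the Fourier inversion formula gives $\nu_j(u)\le C(nQ(u))^{1/2}$. Hence $|\partial_u\Upsilon|\le Cn(nQ(u))^{1/2}I\{\Upsilon<1\}$ almost surely. Since $E(nQ(u)\theta)^2=nQ(u)$, the information is at most $nQ(u)$ times a factor that differs negligibly from one. □

The next result says that each cell destroys information of order $t^2$ about frequency $t$.

**Proposition A.2** *If $c_*>0$ is small enough, the direction (A.10) satisfies $\mathcal L(u)\ge cNt^2$, uniformly for $T<|t|\le t_1$ and $\Upsilon(Z)>0$.*

**Proof.** Condition on $Z$ and the design. The cells are then independent, so the posterior variance of $S$ is a sum over cells.

Fix cell $l$. For its observations put
$$d_i=c_*N^{-\beta}\varphi(NX_i-l+1),\qquad d^2=\sum_id_i^2.$$
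Let $P_0,P_1$, with densities $p_0,p_1$, be the laws of its responses under $\xi_l=0,1$. With $D=\sum_i[s(Y_i)-s(Y_i-d_i)]$, the cell contributes

$$\frac12\int\frac{p_0p_1}{p_0+p_1}|D|^2\ge\frac14\int\min(p_0,p_1)|D|^2.\tag{A.12}$$

We show that $P_0$ and $P_1$ are close, and that $|D|$ is of order at least $|t|d$ with probability bounded below. The constants in both steps do not depend on $c_*\le1$.

First, $g\ge f_0/2$ and (A.5) imply

$$\int\frac{g'^2}g\le C\big(\|\rho_0'\|^2+\lambda^{-1}\nu_1(Z)^2+\nu_3(Z)^2\big)\le C.$$

The squared Hellinger distance between $g$ and $g(\cdot-d_i)$ is therefore at most $Cd_i^2$. By subadditivity,

$$\|P_0-P_1\|_{\rm TV}\le Cd.\tag{A.13}$$

Second, fix an interval $J_0$ such that $f_0$ is bounded below on a neighborhood of $J_0$. On that neighborhood $\chi=1+o(1)$, $\chi'=o(1)$, $r=o(1)$ and $r'=O(\log n)$. From
$$s(y)=w\,(e^{ity}-c_0-c_1y)\frac{\chi(y)}{1+r(y)}$$
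and $|t|>T$ we obtain $s'(y)=itwe^{ity}+o(|t|)$ there. Hence, uniformly on $J_0$,

$$s(y)-s(y-d_i)=we^{ity}(1-e^{-itd_i})+o(|t|d_i).$$

Here $w\ge3/4$ and $|t|d_i\le1$.

Under $P_0$, let $Y_i'$ be independent copies of the $Y_i$, and let $D'$ be the corresponding copy of $D$. Write $D-D'=\sum_i\zeta_i$, with independent symmetric summands. The event

$$\{Y_i,Y_i'\in J_0,\ |e^{itY_i}-e^{itY_i'}|\ge1\}$$

has probability at least some constant $p_*>0$. On this event $|\zeta_i|\ge|t|d_i/2$. Apply the reverse Markov inequality to the average of the indicators of these events with weights $d_i^2/d^2$. It shows that $\sum|\zeta_i|^2\ge p_*t^2d^2/8$ with probability at least $p_*/2$.

Multiplying the $\zeta_i$ by independent random signs does not change their joint law. Given the $\zeta_i$, the signed sum has fourth absolute moment at most $3(\sum|\zeta_i|^2)^2$. By the Paley–Zygmund inequality, its squared modulus is at least $\frac12\sum|\zeta_i|^2$ with probability at least $1/12$. It follows that

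$$P_0\big(|D|^2\ge p_*t^2d^2/64\big)\ge p_*/48.\tag{A.14}$$

By (A.13) and (A.14), the contribution (A.12) is at least

$$\frac{p_*t^2d^2}{256}\Big(\frac{p_*}{48}-Cd\Big)_+.$$

Under A2.1, $Ed^2\asymp c_*^2nN^{-2\beta-1}\asymp c_*^2$ and $\operatorname{Var}d^2=O(\delta^2)$, uniformly in $l$. Thus $d$ lies between two fixed multiples of $c_*$ with probability tending to one. For small $c_*$, every cell therefore contributes at least $ct^2$ after averaging over the design. □

### A.4 Proof of Theorem 2.1

Put $k=n/N\asymp\delta^{-2}$. Outside an event of negligible probability, each third of each cell contains between $ck$ and $Ck$ design points.

The exceptional designs can be ignored. Indeed $\sum\hat\varepsilon_j^2\le\sum Y_j^2$ and
$$|w_n\hat\phi-\phi|\le\min\Big\{2,\ |t|\Big(\frac1n\sum_j|\hat\varepsilon_j|+\sigma+b\Big)\Big\},$$
so the conditional mean integrated squared error is bounded for every design. We condition on a nonexceptional design from now on.

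In each cell, the hat matrix $H$ is an orthogonal projection of rank two whose range contains the constants. Its entries satisfy $|H_{ij}|\le C/k$. The residual vector is $(I-H)\varepsilon-B$, where $\sum_jB_j=0$ and $|B_j|\le C\delta$. The following estimates hold uniformly for $|t|\le C/\delta$. This range contains the support of $w_n$, because $\beta\ge1$.

**The mean.** Put $\phi_j=\phi(t(1-H_{jj}))$. Then

$$Ee^{it\hat\varepsilon_j}=e^{-itB_j}\phi_j\prod_{l\ne j}\phi(-tH_{jl}).\tag{A.15}$$

The product has modulus at most one and equals $1+O(t^2/k)$. The average of $e^{-itB_j}$ over a cell is $1+O(t^2\delta^2)$. Thus

$$|E\hat\phi-\phi|\le Ct^2\delta^2|\phi|+\frac1n\sum_j|\phi_j-\phi|.$$

By Minkowski's inequality, $\|(\phi_j-\phi)/t\|\le Ck^{-1}\|\phi'\|$. With (A.2) this gives

$$\|w_n(E\hat\phi-\phi)/t\|\le C\delta^2.\tag{A.16}$$

**The variance.** Take $i\ne j$ in the same cell. Then

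$$Ee^{it(\hat\varepsilon_i-\hat\varepsilon_j)}=e^{-it(B_i-B_j)}\,U_{ij}\prod_{l\ne i,j}\phi\big(-t(H_{il}-H_{jl})\big),$$

where $U_{ij}=\phi(t(1-H_{ii}+H_{ij}))\,\overline{\phi(t(1-H_{jj}+H_{ij}))}$. Since $\phi'$ and $\phi''$ are bounded,

$$U_{ij}=\phi_i\bar\phi_j+2tH_{ij}\operatorname{Re}(\bar\phi\phi')+O(t^2/k^2)=|\phi|^2+O(|t||\phi|/k+t^2/k^2).$$

Let $\Gamma_{ij}=\prod_{l\ne i,j}\phi(-tH_{il})\phi(tH_{jl})=1+O(t^2/k)$. We use $\log\phi(x)=-\sigma^2x^2/2+O(|x|^3)$ near zero, and $\sum_lH_{il}H_{jl}=H_{ij}$. These give

$$\prod_{l\ne i,j}\phi\big(-t(H_{il}-H_{jl})\big)=\Gamma_{ij}\Big(1+\sigma^2t^2H_{ij}+O\Big(\frac{t^2+t^4}{k^2}\Big)\Big).$$

Subtract $Ee^{it\hat\varepsilon_i}\,Ee^{-it\hat\varepsilon_j}=e^{-it(B_i-B_j)}\phi_i\bar\phi_j\Gamma_{ij}|\phi(tH_{ij})|^2$, in which the last factor is $1+O(t^2/k^2)$. Since $t^2\le Ck$, we obtain

$$\operatorname{Cov}(e^{it\hat\varepsilon_i},e^{it\hat\varepsilon_j})=e^{-it(B_i-B_j)}H_{ij}\gamma(t)+O\big(k^{-2}t^2(1+t^2|\phi|^2)\big).$$

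From (A.15) and $|\phi'(x)|\le\sigma^2|x|$, we also have $\operatorname{Var}e^{it\hat\varepsilon_j}=1-|\phi|^2+O(t^2/k)$.

Let the cell contain $k'$ points. The sum $\sum_{i,j}H_{ij}e^{-it(B_i-B_j)}$ is the squared length of the projection of the vector $(e^{-itB_j})_j$. It lies between $|\sum_je^{-itB_j}|^2/k'$ and $k'$, and hence equals $k'+O(t^2)$. Its diagonal part equals two.

We have $|\gamma(t)|\le C\min\{t^2,1+t^2|\phi|^2\}$. Summing within each cell and then over the independent cells therefore yields

$$n\operatorname{Var}\hat\phi(t)=v(t)+O\big(\delta^2t^2(1+t^2|\phi(t)|^2)\big).\tag{A.17}$$

**The risk.** By (2.1),
$$0\le w_n-w\le\min\{b^2t^2,b\},\qquad0\le1-w_n\le b^2t^2I\{|t|>b^{-1/2}\}.$$
From (A.2), (A.3) and (A.17), the variance part of $nE\|\overline F_n-F\|^2$ is

$$\frac1{2\pi}\int\frac{w_n^2\,n\operatorname{Var}\hat\phi}{t^2}\,dt=V(f)-\frac{8b}{3\pi}+O(b^{3/2}+\delta^2/b).$$

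The integral of $t^2|\phi_0|^2$ over $|t|>b^{-1/2}$ is negligible. By A2.3 and (A.16), the bias part is at most

$$n(b^2L^{1/2}+C\delta^2)^2\le\frac{2b}{3\pi}+C\delta^2/b.$$

Adding the two parts gives $R_n\le-2b/\pi+C(n^{-1/2}+n^{1/3}\delta^2)$. This proves the first claim, as $\beta\le2$.

For constant $m$ and a single cell we have $B=0$. The same argument applies with $k=n$ and with $n^{-1/2}$ in place of $\delta$.

For $\hat F_n$, keep only the variance at frequencies $|t|\le1/\delta$. By (A.17) and (A.2) it contributes at least $V(f)-C\delta$. □

### A.5 Proof of Proposition 4.1

Now let $H$ be the matrix of Nadaraya–Watson weights, $k=nh$, $B_j=\sum_lH_{jl}m(X_l)-m(X_j)$ and $\Sigma=(I-H)(I-H)^\top$.

By Bernstein's inequality and a grid argument, the normalized kernel sums are uniformly within $k^{-1/2}\log n$ of their means, outside a negligible event. By (4.1) this bound is $o(h)$. Outside a negligible event we therefore have $|\Sigma_{ij}-I\{i=j\}|\le C/k$, with at most $Ck$ nonzero entries in each row, and

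$$B_j=h^2\mu_K\Big(\frac{m''}2+\frac{m'f_X'}{f_X}\Big)(X_j)+o(h^2),\qquad\bar B=\frac1n\sum_jB_j=\frac{h^2\mu_K}2\int m'f_X'+o(h^2).$$

Here $\mu_K=\int x^2K(x)\,dx$, and the last step uses integration by parts. Condition on such a design.

The residual vector is $N(-B,\Sigma)$. Put $\zeta_j=\exp(-itB_j-t^2\Sigma_{jj}/2)$. Since $\Sigma$ is positive semidefinite,

$$n\operatorname{Var}\hat\phi(t)=\frac1n\sum_{i,j}\zeta_i\bar\zeta_j(e^{t^2\Sigma_{ij}}-1)\ge\frac1n\sum_{i,j}\zeta_i\bar\zeta_j(e^{t^2\Sigma_{ij}}-1-t^2\Sigma_{ij}).$$

For normal errors $v(t)=1-e^{-t^2}(1+t^2)$. Separating the diagonal terms shows that the right side is at least $v(t)-Ck^{-1}t^2e^{-t^2/4}$. As $1-\widetilde\ell(at)^2\le\min\{1,a^2t^2\}$, the variance part of the normalized risk is at least $V(f)-Ca-C/k$.

For $1\le t\le2$ the bias is

$$\widetilde\ell(at)E\hat\phi(t)-\phi(t)=-e^{-t^2/2}\big[1-\widetilde\ell(at)+it\bar B\,\widetilde\ell(at)\big]+O(k^{-1}+h^4).$$

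The bracket has real part of exact order $a^2$ and imaginary part of exact order $h^2$, while $k^{-1}=o(h^2)$. Therefore

$$R_n(\overline F_n^{\rm NW};m,f)\ge c\,nh^4+c\,na^4-Ca-C/k\ge c\,nh^4-Cn^{-1/3}.$$

Since $n^{1/3}\cdot nh^4=(nh^3)^{4/3}\to\infty$, the assertion follows. □

## References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

A. Azzalini (1981). *A note on the estimation of a distribution function and quantiles by a kernel method.* Biometrika 68, 326–328.

A. S. Dalalyan, G. K. Golubev and A. B. Tsybakov (2006). *Penalized maximum likelihood and semiparametric second-order efficiency.* Ann. Statist. 34, 169–201.

S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

M. Falk (1983). *Relative efficiency and deficiency of kernel type estimators of smooth distribution functions.* Statist. Neerlandica 37, 73–83.

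R. D. Gill and B. Y. Levit (1995). *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound.* Bernoulli 1, 59–79.

G. K. Golubev and W. Härdle (2000). *Second order minimax estimation in partial linear models.* Math. Methods Statist. 9, 160–175.

G. K. Golubev and B. Y. Levit (1996). *On the second order minimax estimation of distribution functions.* Math. Methods Statist. 5, 1–31.

T. A. Louis (1982). *Finding the observed information matrix when using the EM algorithm.* J. Roy. Statist. Soc. Ser. B 44, 226–233.

U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating the error distribution function in nonparametric regression.* Technical report, arXiv:1810.01645.

U. U. Müller, A. Schick and W. Wefelmeyer (2007). *Estimating the error distribution function in semiparametric regression.* Statist. Decisions 25, 1–18.

N. Neumeyer (2006). *A bootstrap version of the residual-based smooth empirical distribution function.* Preprint 2006-08, Universität Hamburg.

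N. Neumeyer and I. Van Keilegom (2019). *Bootstrap of residual processes in regression: to smooth or not to smooth?* Biometrika 106, 385–400.

M. S. Pinsker (1980). *Optimal filtering of square-integrable signals in Gaussian noise.* Problems Inform. Transmission 16, 120–133.

R.-D. Reiss (1981). *Nonparametric estimation of smooth distribution functions.* Scand. J. Statist. 8, 116–119.
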